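# Flocking from collision avoidance alone: optimal control of dilute active Brownian discs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active Brownian discs in two dimensions that steer at a quadratic cost and must never overlap. Nothing in the problem rewards alignment. We solve the $N$-body control problem in the limit where the diameter is small compared with the persistence length, while the ratio $h$ of collision frequency to rotational diffusivity stays fixed. The periodic domain and the time horizon may grow at arbitrary rates, and neither factorization nor homogeneity is assumed. We obtain the limiting cost and describe all asymptotically optimal strategies on space-time windows of any fixed size, measured in persistence units. They are isotropic if $h\le 3/2$, and they are homogeneous polarized flocks if $h>3/2$. The transition is continuous, with polarization asymptotic to $\sqrt{(76/93)(h-3/2)}$. Long-range order at a fixed positive diameter is not addressed.

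## 1. Introduction

Birds and fish travel in dense groups and rarely hit each other. The classical models of such motion [1, 2] include a rule that tells each individual to align with its neighbors. It is natural to ask whether this rule can be deduced. If noisy agents only have to avoid contact, and do so as cheaply as possible, must they form a flock?

Borra, Cencini and Celani [3] formulated this question as an optimal control problem for active Brownian particles, equivalent to a many-body eigenvalue problem. They found a second-order flocking transition after three simplifications. The collision cost was truncated to its first angular harmonic, which is an alignment energy. The many-body solution was assumed to factorize, and the swarm was assumed to be homogeneous. They proposed going beyond this approximation by restoring spatial structure.

Related evidence comes from large deviation theory. Simulations and approximate theories show collective motion when active particles are biased towards fewer collisions [4, 5], and a similar effect appears for non-Hermitian bosons in one dimension [6]. There are rigorous results on mean-field games with a prescribed cosine coupling [7, 8], and on sparse systems of moving hard particles over a fixed time interval [9]. We know of no published proof that collision avoidance by itself produces a flocking transition in the many-body problem.

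Here we give such a proof for dilute hard discs. A product ansatz is not available in this setting, since independent agents collide. Section 2 states the results: a formula for the optimal cost, a description of every asymptotically optimal strategy, and the exact threshold. Section 3 compares the many-body cost with a mean-field cost from below and from above. Section 4 discusses what remains open, and the Appendices contain the technical proofs.

After halving the angle, the functional that emerges is the planar Onsager–Khokhlov–Semenov free energy of wormlike polymers [10, 11], whose ordering transition was studied by Chen [12]. Its convex envelope appears as in the Lebowitz–Penrose theorem [13]. Our lower bound conditions on part of the agents, in the spirit of the entropy method for lower tails [14]. Our upper bound uses the averaging step of Shearer's argument for triangle-free graphs [15, 16]. To locate the threshold we use the Lebedev–Milin inequality, as Mun and Rosenzweig [17] did for rigid rods.

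## 2. Optimal solution of the hard-disc problem

### 2.1. Collision avoidance as a conditioning problem

Consider $N$ discs of diameter $a$ on a square torus of side $L$. They move at speed $u_0$ and have rotational diffusivity $D$. We measure time in units of $1/D$ and length in units of the persistence length $u_0/D$. With $\mathbf n(\theta)=(\cos\theta,\sin\theta)$ and independent Brownian motions $\xi_i$, the dynamics is

$$dx_i=\mathbf n(\theta_i)\,dt,\qquad d\theta_i=f_i\,dt+\sqrt2\,d\xi_i. \tag{1}$$

Two agents *collide* if their distance is less than $a$ at some time. A *strategy* consists of an initial configuration $z$ and progressively measurable controls $f_i$ under which, almost surely, no collision occurs in $[0,T]$. The controls may use the whole past of all agents. The cost is

$$C=\frac1{NT}\,\mathbb E\int_0^T\sum_i\frac{f_i^2}{2}\,dt. \tag{2}$$

Let $P_z$ be the law of the uncontrolled, or *free*, system started at $z$. Let $\mathcal N$ be the event of no collision, and let $H(\cdot|\cdot)$ denote relative entropy. The law $Q$ of a controlled system satisfies $H(Q|P_z)\le\frac14\mathbb E\int\sum_i f_i^2\,dt$. Every law of finite entropy is realized by a control that gives equality [18, 19]. Hence

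$$\inf C=-\frac{2}{NT}\log\sup_z P_z(\mathcal N), \tag{3}$$

and the best strategy from $z$ is the free system conditioned on $\mathcal N$.

A disc sweeps out area relative to another at the rate $2a|\mathbf n(\theta)-\mathbf n(\theta')|=\gamma K(\theta-\theta')$, where

$$\gamma=\frac{8a}{\pi},\qquad K(\theta)=\frac\pi2\Big|\sin\frac\theta2\Big|=1-2\sum_{k\ge1}\frac{\cos k\theta}{4k^2-1}. \tag{4}$$

Thus $\gamma N/L^2$ is the collision frequency of an agent in a free isotropic gas, in units of $D$. Its limit $h$ is the only parameter that survives. In physical units, $h=8au_0N/(\pi DL^2)$.

### 2.2. Dilute limit

For a function $\varphi\ge0$ on the circle, write $|\varphi|=\int\varphi\,d\theta$ for its mass and $m(\varphi)=|\int\mathbf n\varphi\,d\theta|/|\varphi|$ for its polarization. Define

$$I(\varphi)=\int(\partial_\theta\sqrt\varphi)^2d\theta,\qquad B(\varphi)=\iint K(\theta-\theta')\varphi(\theta)\varphi(\theta')\,d\theta\,d\theta',$$

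$$G_\mu(\varphi)=I(\varphi)+\tfrac12B(\varphi)-\mu|\varphi|,\qquad \Pi(\mu)=-\min_\varphi G_\mu(\varphi),$$

$$e(h)=\frac1h\max_\mu\,[\mu h-\Pi(\mu)]. \tag{5}$$

For $h>0$ the maximum is attained at a unique $\mu(h)>0$. The set $\mathcal M(h)$ of minimizers of $G_{\mu(h)}$ is compact and does not contain zero (Appendix D).

| Symbol | Meaning |
|---|---|
| $\gamma=8a/\pi$ | weight given to one agent |
| $h=\lim\gamma N/L^2$ | collision frequency over rotational diffusivity |
| $2e(h)$ | limiting cost per agent and unit time |
| $\mathcal M(h)$ | optimal densities of headings |
| $m_-(h),\ m_+(h)$ | least and greatest polarization in $\mathcal M(h)$ |

*Table 1. Main quantities.*

To describe the swarm locally, extend it periodically to the plane. For $R>0$ put

$$d_R(t,x)=1\wedge\inf_{\varphi\in\mathcal M(h)}\ \sup_{s,g}\Big|\gamma\sum_i g\big(x_i(s)-x,\theta_i(s)\big)-\int g(y,\theta)\varphi(\theta)\,dy\,d\theta\Big|. \tag{6}$$

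Here $s$ ranges over $[t,t+R]\cap[0,T]$, and $g$ ranges over the 1-Lipschitz functions that are bounded by 1 and vanish for $|y|\ge R$. So $d_R$ is small when a single optimal profile, with a single mean direction, describes the whole space-time window.

**Theorem 1.** *Let $a\to0$, $T\to\infty$ and $\gamma N/L^2\to h\in(0,\infty)$. Assume one of the following.*

*(A) $L\to\infty$.*

*(B) $L$ is fixed, and $\mathcal M(h)$ contains a function of mass $h$.*

*Then $\inf C\to2e(h)$. Moreover, for every sequence of strategies with $C\to2e(h)$ and every $R>0$,*

$$\frac1{TL^2}\,\mathbb E\int_0^T\!\!\int d_R(t,x)\,dx\,dt\to0. \tag{7}$$

No relation between the rates is required. In particular, the limits of infinite time and infinite volume may be taken before $a\to0$.

### 2.3. Critical behavior and strong coupling

**Theorem 2.**

1. *If $0<h\le3/2$, then $\mathcal M(h)$ consists of the constant $h/2\pi$, and $e(h)=h/2$.*
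2. *If $h>3/2$, then $m_-(h)>0$ and $e(h)<h/2$.*
3. *There is $h_*>3/2$ such that, for $3/2<h<h_*$, the set $\mathcal M(h)$ consists of the rotations of one function of mass $h$. Its polarization satisfies*
$$m^2=\tfrac{76}{93}\big(h-\tfrac32\big)+O\big((h-\tfrac32)^2\big).$$
4. *As $h\to\infty$, we have $m_-(h)\to1$, and $e(h)$ lies between two positive multiples of $h^{2/3}$.*

The proof is in Appendices D–F. It shows that the condition on $h$ in (B) holds for all $h<h_*$. The two theorems together give the transition.

**Corollary 3.** *Take a limit as in Theorem 1.*

*(a) Under any strategies with $C\to2e(h)$, consider the agents within a fixed distance $R$ of a uniformly random point, at a uniformly random time. The distance of their polarization from $[m_-(h),m_+(h)]$ tends to zero in probability. In case (B) the same holds for the whole swarm. The polarization therefore vanishes in the limit if and only if $h\le3/2$.*

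*(b) In case (A), let $v$ be the mean of $\cos\theta_i$ over agents, time and noise. For $\epsilon>0$, choose strategies that minimize $C-\epsilon v$ up to $o(1)$. If $h>3/2$, then $\liminf v\ge m_-(h)>0$ for every $\epsilon$. If $h\le3/2$, then $\limsup v\to0$ as $\epsilon\downarrow0$.*

Part (a) follows from (7) with a larger window, since discs and squares have boundaries of zero area. Part (b), proved in Section 3.4, says that above the threshold an arbitrarily weak nudge polarizes the entire system.

## 3. Many-body cost vs mean-field cost

### 3.1. The cost of dodging

We first fix a torus of side $\ell$ and a time interval $[0,\tau]$. Let $\Omega$ be the space of one-agent paths. Let $P$ be the free law with uniform initial position and heading, which is stationary.

For a finite measure $\nu$ on $\Omega$ of mass $|\nu|$, put $H(\nu)=|\nu|\,H(\nu/|\nu|\,\big|\,P)$, with $H(0)=0$. When this is finite, let $\varphi_\nu(t,x,\theta)$ be the density of the marginal at time $t$, and set

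$$\mathcal B(\nu)=\int_0^\tau\!\!\int B\big(\varphi_\nu(t,x,\cdot)\big)\,dx\,dt,\qquad \mathcal A(\nu)=H(\nu)+\tfrac12\mathcal B(\nu).$$

Otherwise set $\mathcal A(\nu)=\infty$.

For a probability measure $\nu$, let $q(\nu)$ be the probability that two independent paths of law $\nu$ collide. Appendix A proves that

$$\liminf q(\nu_a)/\gamma\ge\mathcal B(\nu)\quad\text{if } a\to0,\ \ \nu_a\to\nu\text{ weakly and }\sup_a H(\nu_a)<\infty. \tag{8}$$

**Proposition 4.** *Let $a\to0$ and $\gamma n\to r\in(0,\infty)$. Let $Q_n$ be exchangeable laws on $\Omega^n$, carried by $\mathcal N$, with $H(Q_n|P^{\otimes n})=O(n)$. Along a subsequence, $\gamma\sum_i\delta_{\omega_i}$ converges in law to a random measure $\nu$, and*

$$\liminf\gamma H(Q_n|P^{\otimes n})\ge\mathbb E\,\mathcal A(\nu).$$

*Proof.* Let $\nu_k$ be the conditional law of $\omega_{k+1}$ given $\omega_1,\dots,\omega_k$, and put $H_k=\mathbb E H(\nu_k|P)$. The chain rule gives $H(Q_n|P^{\otimes n})=\sum_{k<n}H_k$.

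By exchangeability, $H_{k+1}-H_k$ is the conditional mutual information of $\omega_{k+1}$ and $\omega_{k+2}$ given the first $k$ paths. Their conditional joint law has both marginals equal to $\nu_k$. It is carried by the non-colliding pairs, a set of $\nu_k\otimes\nu_k$-measure $1-q(\nu_k)$. Hence

$$H_{k+1}-H_k\ge\mathbb E\big[-\log(1-q(\nu_k))\big]\ge\mathbb E\,q(\nu_k). \tag{9}$$

In particular, $H_k$ is nondecreasing, so it is bounded for $k\le sn$ with $s<1$. Sublevel sets of the entropy are compact. We may therefore assume that $\nu_{\lfloor n/2\rfloor}$ converges in law to a random probability measure $\hat\nu$.

Let $|u|\le1$ be a function on $\Omega$. Denote by $\bar u$, $\bar u_1$ and $\bar u_2$ its averages over all paths, the first $k$ paths and the other $n-k$ paths. Sampling without replacement gives

$$\|\bar u_1-\bar u\|_2\le k^{-1/2},\qquad \|\bar u_2-\bar u\|_2\le(n-k)^{-1/2}.$$

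Also, $\int u\,d\nu_k-\bar u_1$ is the conditional expectation of $\bar u_2-\bar u_1$ given the first $k$ paths. It follows that the normalized empirical measure converges in law to $\hat\nu$. So does $\nu_k$, whenever $k/n$ stays in a compact subset of $(0,1)$.

For such $k$, lower semicontinuity gives $\liminf H_k\ge\mathbb EH(\hat\nu|P)$. Pass to an almost surely convergent representation and apply (8) and Fatou's lemma to $q(\nu_k)/\gamma+\epsilon H(\nu_k|P)$. Letting $\epsilon\downarrow0$ gives $\liminf\mathbb E q(\nu_k)/\gamma\ge\mathbb E\mathcal B(\hat\nu)$.

Now sum (9) from $s'n$ to $sn$ and let $s'\downarrow0$. This yields

$$\liminf H_{\lfloor sn\rfloor}\ge\mathbb E\big[H(\hat\nu|P)+sr\mathcal B(\hat\nu)\big].$$

Integrate over $s\in(0,1)$ and take $\nu=r\hat\nu$. ∎

### 3.2. The cost of spatial structure

The measure $\nu$ in Proposition 4 may vary in space and time. The next result shows that such variation brings no gain over (5). Define

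$$\Delta_\mu(\nu)=\mathcal A(\nu)-\mu\tau|\nu|+\Pi(\mu)\tau\ell^2,\qquad \Phi(\nu)=\int_0^{\tau-R}\!\!\int d_R(t,x)\,dx\,dt,$$

where (6) is computed with $\nu$ in place of $\gamma\sum_i\delta_{\omega_i}$. We have $0\le\Phi\le\tau\ell^2$. The functional $\Phi$ is weakly continuous, because the test functions in (6) are uniformly bounded and equicontinuous on $\Omega$.

**Proposition 5.** *We have $\Delta_\mu\ge0$ for all $\mu>0$. Given $h,R,\eta>0$, there are $c\in(0,1]$ and $\tau_0$ such that, for all $\tau\ge\tau_0$, all $\ell$ and all $\nu$,*

$$\Delta_{\mu(h)}(\nu)\ge c\big(\Phi(\nu)-\eta\tau\ell^2\big).$$

The proof is in Appendix B.

### 3.3. Lower bound for arbitrary strategies

Fix $R$ and $\eta$, put $\mu=\mu(h)$, and take $c$ and $\tau\ge\tau_0$ from Proposition 5.

*One cell.* We claim that for fixed $\ell$ and $\tau$, as $a\to0$ and uniformly in $n$,

$$\gamma\log\mathbb E_{P^{\otimes n}}\big[e^{c\Phi/\gamma};\mathcal N\big]\le-\mu\tau\gamma n+(\Pi(\mu)+c\eta)\tau\ell^2+o(1). \tag{10}$$

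Here $\Phi$ is evaluated at $\gamma\sum_i\delta_{\omega_i}$.

Suppose first that (10) fails along a sequence with $\gamma n\to r<\infty$. The left side equals $c\,\mathbb E_Q\Phi-\gamma H(Q|P^{\otimes n})$, where $Q\propto e^{c\Phi/\gamma}1_{\mathcal N}P^{\otimes n}$ is exchangeable. Failure forces $\gamma H(Q|P^{\otimes n})$ to be bounded. If $r>0$, Propositions 4 and 5 give a contradiction. If $r=0$, the left side is at most $c\Phi(0)+o(1)$, and Proposition 5 at $\nu=0$ gives a contradiction.

The same argument, with $\mu+1$ in place of $\mu$ and without $\Phi$, shows that for bounded $\gamma n$

$$\gamma\log P^{\otimes n}(\mathcal N)\le-(\mu+1)\tau\gamma n+\Pi(\mu+1)\tau\ell^2+o(1).$$

Put $r_0=(\Pi(\mu+1)+2)\ell^2$. For small $a$ and $r_0\le\gamma n\le3r_0$, the right side is at most $-\mu\tau\gamma n-\tau\ell^2$. Any larger population can be split into groups with weights in this range. Ignore collisions between groups and use $c\Phi\le\tau\ell^2$. This proves (10) for all $n$.

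*One time block.* In case (A), consider a time block of length $\tau+1$ with an arbitrary initial configuration. Cut the torus into squares of side $\tau^2$, allowing smaller rectangles along two edges. Group the agents according to their initial cell, and ignore collisions between groups.

Each group stays within distance $\tau+1$ of its cell. It can therefore be placed on its own torus of side $\ell=\tau^2+4\tau$ without creating new collisions. The free transition density at time 1 is bounded (Appendix A). So, during the last $\tau$ units of the block, the law of each free agent is at most $C_0\ell^2P$.

Apart from a fraction $O(1/\tau)+o(1)$ of the points $(t,x)$ in the block, $d_R(t,x)$ equals the corresponding quantity for a single group. At the exceptional points, bound it by 1. The resulting upper bound $F$ for $\iint d_R$ depends only on the paths in the block. Multiplying (10) over the groups gives, uniformly in $z$,

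$$\gamma\log\mathbb E_z\big[e^{cF/\gamma};\mathcal N\big]\le-\tau L^2\Big[\mu h-\Pi(\mu)-c\eta-O\Big(\frac{\log\tau}{\tau}\Big)-o(1)\Big].$$

In case (B) the same estimate holds with a single group and $\ell=L$.

*All blocks.* Apply the Markov property to $\lfloor T/(\tau+1)\rfloor$ consecutive blocks. Take the limit in Theorem 1, and then let $\tau\to\infty$. Since $c$ does not depend on $\tau$, we obtain

$$\limsup\frac{\gamma}{TL^2}\log\sup_z\mathbb E_z\Big[\exp\Big(\frac c\gamma\int_0^T\!\!\int d_R\Big);\mathcal N\Big]\le-he(h)+c\eta. \tag{11}$$

The entropy inequality and (11) show that every sequence of strategies satisfies

$$\frac{\gamma N}{L^2}\,\frac C2\ge he(h)+c\Big(\frac1{TL^2}\mathbb E\iint d_R-\eta\Big)-o(1).$$

As $\eta$ is arbitrary, this proves both $\liminf\,\inf C\ge2e(h)$ and (7).

### 3.4. A matching strategy

**Proposition 6.** *Let $\varphi$ have mass $r>0$ and $I(\varphi)<\infty$, and let $\eta>0$. There are $\ell$ and $w\ge m(\varphi)-\eta$ with the following property. For all small $a$ and all $T$, one can place $n=\lfloor r\ell^2/\gamma\rfloor$ free agents so that, with probability at least*

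$$\tfrac12\exp\Big(-\frac{\lceil T\rceil\ell^2}{\gamma}\big[I(\varphi)+\tfrac12B(\varphi)+\eta\big]\Big), \tag{12}$$

*they do not collide in $[0,T]$ and remain inside a square of side $\ell$ moving with velocity $(w,0)$, at distance at least 1 from its boundary. The bound (12) also holds, without walls, on a torus of any fixed side $\ell$ whenever $\gamma n\to r\ell^2$.*

The proof is in Appendix C. In case (B), the torus version and (3) give $\limsup\,\inf C\le2e(h)$.

In case (A), Appendix D provides $\varphi_1,\varphi_2\in\mathcal M(h)$ and $\alpha\in[0,1]$ with $h=\alpha|\varphi_1|+(1-\alpha)|\varphi_2|$. Apply Proposition 6 to $(1+\eta)\varphi_1$ and $(1+\eta)\varphi_2$. Fill fractions $\alpha$ and $1-\alpha$ of the torus, up to $o(1)$, with horizontal rows of the two kinds of squares. The rows slide past each other without overlapping.

Eventually the squares hold at least $N$ agents, and we discard the surplus. Since $I(\varphi_j)+\frac12B(\varphi_j)=\mu|\varphi_j|-\Pi(\mu)$, the product of the probabilities (12) is at least

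$$\exp\big(-NT[e(h)+O(\eta)+o(1)]\big).$$

Conditioning on this event gives a strategy of cost at most $2e(h)+O(\eta)+o(1)$. This completes the proof of Theorem 1. ∎

*Proof of Corollary 3(b).* The strategy just constructed has $v\ge m_-(h)-\eta-o(1)$, because each agent follows its square. Every strategy has $C\ge2e(h)-o(1)$. Hence near-minimizers of $C-\epsilon v$ have $\liminf v\ge m_-(h)$.

They also have $C\le2e(h)+2\epsilon+o(1)$. If the claim for $h\le3/2$ failed, a diagonal sequence would have $C\to2e(h)$ and $\liminf v>0$. Apply (7) to a nonnegative test function $g(y)(1-\cos\theta)$ and average over $(t,x)$. This gives $h(1-v)\ge h-o(1)$, a contradiction. ∎

## 4. Discussion

For dilute hard discs, the qualitative picture proposed in [3] holds in the full many-body problem. There is a single tradeoff parameter and a continuous transition with exponent $1/2$. The effective alignment energy is derived rather than assumed: it is the mutual information that agents must share in order to miss each other, as (9) shows. In the isotropic phase this amounts to a cost of $2D$ per averted collision. Once the collision frequency exceeds $3D/2$, it is cheaper to align and so make encounters rarer.

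The effective kernel is the relative speed, which has a corner at zero angle. For this reason the cost grows like $h^{2/3}$ at strong coupling, whereas the kernel $1-\cos\theta$ in [3] gives a square-root law.

Two questions remain open. First, we do not prove long-range order at fixed $a>0$ in infinite volume. The windows in (7) are fixed before $a\to0$, and the nudge in Corollary 3 is removed after that limit. Second, we prove uniqueness of the optimal profile up to rotation only for $h<h_*$. For larger $h$, our results allow polarized phases of different densities to coexist, although we do not expect this to happen.

## Appendix A. Collision probability of two independent paths

The vector field $\partial_\theta$ and its first two brackets with $\mathbf n\cdot\nabla$ span all directions. By Hörmander's theorem [20], the free transition density $p_s(z,z')$ is smooth for $s>0$. In the plane it is invariant under rigid motions and vanishes for $|x-x'|>s$. It is therefore bounded, uniformly for $s\ge s_0>0$, and the same holds on a fixed torus. We write $\mathsf P_s$ for the free evolution of densities.

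*Compactness.* Let $\nu$ be a probability measure, and let $E_t$ be the relative entropy of its restriction to $[0,t]$. The chain rule and data processing give

$$H\big(\varphi_\nu(t)\,\big|\,\mathsf P_s\varphi_\nu(t-s)\big)\le E_t-E_{t-s}.$$

The integral of the right side over $t$ is at most $sH(\nu)$. Pinsker's inequality, Cauchy–Schwarz and homogeneity now give, for every finite measure $\nu$,

$$\int_s^\tau\|\varphi_\nu(t)-\mathsf P_s\varphi_\nu(t-s)\|_1\,dt\le\sqrt{2s\tau|\nu|H(\nu)}. \tag{A1}$$

The operator $\mathsf P_s$ turns weak convergence into uniform convergence. Thus, if $\nu_a\to\nu$ weakly with bounded entropy, then $\varphi_{\nu_a}\to\varphi_\nu$ in $L^1(dt\,dx\,d\theta)$.

*Proof of (8).* Pass to a subsequence that realizes the lower limit. For large integers $M$, set $\nu_a^M=\min(d\nu_a/dP,M)\,P$. This removes a mass $O(1/\log M)$. Along a further subsequence, $\nu_a^M\to\nu^M\le\nu$ for each $M$. The marginal densities are bounded, so by (A1) they converge in $L^2$.

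For two paths, put $y=x-x'$, $w=\mathbf n(\theta)-\mathbf n(\theta')$ and $\hat w=w/|w|$. For small $\eta>0$ define

$$W_t=\frac{|w|}{2\eta a}\,1\big\{|w|\ge\eta,\ |y\cdot\hat w|<\eta a,\ |y\cdot\hat w^\perp|<(1-\eta)a\big\}.$$

This vanishes unless $|y|<a$, and its integral over $y$ is $(1-\eta)\gamma K(\theta-\theta')1\{|w|\ge\eta\}$. The $L^2$ convergence gives

$$\lim_{\eta\to0}\lim_{a\to0}\ \frac1\gamma\,\mathbb E_{\nu_a^M\otimes\nu_a^M}\int_0^\tau W_t\,dt=\mathcal B(\nu^M). \tag{A2}$$

It remains to rule out multiple counting. Fix a small $s_0$. Let $\mathcal G_t$ be the event that both headings change by at most $\eta^3$ during $[t,t+s_0]\cap[0,\tau]$, and that no collision occurs in $[t+s_0,\tau]$.

Suppose that $W_{t_0}>0$ and $\mathcal G_{t_0}$ holds, and put $w_0=w(t_0)$. During $[t_0,t_0+s_0]$ we have $|w-w_0|\le2\eta^2|w_0|$. So $y\cdot\hat w_0$ increases at a rate of at least $(1-2\eta^2)|w_0|$, while $W_t>0$ requires $|y\cdot\hat w_0|\le\eta a(1+4\eta)$. Hence $\int_{t_0}^\tau W_t\,dt\le1+O(\eta)$. As this holds for every such $t_0$,

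$$\int_0^\tau W_t1_{\mathcal G_t}\,dt\le(1+O(\eta))\,1\{\text{collision}\}. \tag{A3}$$

A collision after time $t+s_0$ implies $|y|<3a$ at one of $O(1/a)$ grid times. Under the free law, given any states at time $t$, each of these events has probability $O_{s_0}(a^2)$. Therefore $\mathcal G_t$ fails with conditional probability at most $\kappa(s_0)+O_{s_0}(a)$, where $\kappa(s_0)\to0$ as $s_0\to0$ for fixed $\eta$.

Since $\nu_a^M\le MP$, inserting $1_{\mathcal G_t}$ in (A2) changes the normalized expectation by at most a constant times $M^2(\kappa(s_0)+O_{s_0}(a))$. Let $a\to0$, then $s_0\to0$, then $\eta\to0$. By (A3), $\liminf q(\nu_a)/\gamma\ge\mathcal B(\nu^M)$. Finally $\nu^M\uparrow\nu$, which proves (8). ∎

## Appendix B. Proof of Proposition 5

*Positivity.* Write $\varphi=\varphi_\nu$ and $\mathcal T=\partial_t+\mathbf n\cdot\nabla$, and let primes denote $\theta$-derivatives. Let $u(t,x,\theta)$ be smooth and compactly supported in $0<t<\tau$. Then

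$$\mathbb E_P\exp\Big(-\int_0^\tau(\pm\mathcal Tu+u''+u'^2)\,dt\Big)=1.$$

For the plus sign this is the usual exponential martingale. For the minus sign it is that of the time-reversed process, which is a free particle with velocity $-\mathbf n$. The entropy inequality gives

$$H(\nu)\ge-\int\varphi\,(\pm\mathcal Tu+u''+u'^2).$$

Use $u+g$ with the plus sign and $u-g$ with the minus sign, and take the average:

$$H(\nu)\ge-\int\varphi\,(u''+u'^2)-\int\varphi\,(\mathcal Tg+g'^2).$$

On the circle, $I(\varphi)=\sup_u\{-\int\varphi(u''+u'^2)\,d\theta\}$ [21]. Approximating a measurable choice of $u$ by smooth functions, we see that the first term has supremum $\iint I(\varphi)\,dx\,dt$. Call the supremum of the second term $J$, so that $J\ge0$. Then

$$\Delta_\mu(\nu)\ge\iint\big[G_\mu(\varphi(t,x,\cdot))+\Pi(\mu)\big]\,dx\,dt+J\ge0. \tag{B1}$$

If $J<\infty$, the Riesz representation theorem in $L^2(\varphi)$ gives a function $j$ with

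$$\mathcal T\varphi+\partial_\theta j=0,\qquad\int j^2/\varphi\le4J. \tag{B2}$$

*Stability.* Let $\mu=\mu(h)$. Since $\Phi\le\tau\ell^2$, it suffices to rule out a sequence with

$$\tau_k\to\infty,\qquad \Delta_\mu(\nu_k)=o(\tau_k\ell_k^2),\qquad \Phi(\nu_k)\ge\eta\tau_k\ell_k^2.$$

Let $\langle\cdot\rangle$ denote the integral over $\theta$ averaged over $(t,x)$, and write $\varphi_k=\varphi_{\nu_k}$. We have $G_\mu(\varphi)\ge|\varphi|-\Pi(\mu+1)$. So (B1) gives $|\nu_k|=O(\ell_k^2)$, and then $H(\nu_k)=O(\tau_k\ell_k^2)$.

Choose measurably a nearest point $g_k(t,x,\cdot)\in\mathcal M(h)$ to $\varphi_k(t,x,\cdot)$ in $L^1$. By (B1), (B2) and the stability estimate (D2) below, there are $\epsilon_k\to0$ with

$$\langle|\varphi_k-g_k|+|j_k|\rangle\le\epsilon_k.$$

Put $s_i=16^{-i}$. By (A1), the function

$$F_k=\frac{|\varphi_k-g_k|+|j_k|}{\epsilon_k}+\sum_{i\ge1}2^i\big|\varphi_k(t)-\mathsf P_{s_i}\varphi_k(t-s_i)\big|$$

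has bounded mean. Here each term is set to zero at times where it is undefined.

Extend everything periodically in $x$. The sum $\sum_{l\ge1}2^{-l}\int_{(t,x)+[-l,l]^3}\int F_k$ also has bounded mean over $(t,x)$. By Markov's inequality, we can choose points $(t_k,x_k)$ at which this sum stays bounded, $d_R\ge\eta/2$, and both $t_k$ and $\tau_k-t_k$ tend to infinity. Move these points to the origin. Then $F_k$ is bounded in $L^1_{\rm loc}$.

The functions in $\mathcal M(h)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $g_k$ and $\varphi_k$ therefore have a common weak limit $\varphi$. It is bounded, Lipschitz in $\theta$, and satisfies $\mathcal T\varphi=0$ for all $(t,x)\in\mathbb R^3$.

We claim that $\varphi$ depends only on $\theta$. To see this, we may mollify it in $(t,x)$. Move for a time $s$ along $\mathbf n(\theta)$ and then backwards along $\mathbf n(\theta')$. This gives

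$$\big|\varphi(t,x,\theta)-\varphi\big(t,x+s(\mathbf n(\theta)-\mathbf n(\theta')),\theta\big)\big|\le 2\|\partial_\theta\varphi\|_\infty|\theta-\theta'|.$$

Let $\theta'\to\theta$ with $s(\theta-\theta')$ fixed. Then $\varphi$ is invariant under spatial shifts along $\mathbf n(\theta)^\perp$. Repeating the argument with these shifts gives invariance along $\mathbf n(\theta)$. Thus $\varphi$ is independent of $x$, and hence of $t$.

For a smooth compactly supported $u(x,\theta)$, (B2) shows that the derivative of the continuous function $t\mapsto\int\varphi_k(t)u$ is bounded, up to a term that tends to zero in $L^1_{\rm loc}$. So $\varphi_k(t)\to\varphi$ vaguely, locally uniformly in $t$. It follows that $\mathsf P_{s_i}\varphi_k(t-s_i)\to\mathsf P_{s_i}\varphi$ locally uniformly.

Letting $i\to\infty$ and using the bound on $F_k$, we get $\varphi_k\to\varphi$ in $L^1_{\rm loc}$. Hence $g_k\to\varphi$ strongly, and $\varphi\in\mathcal M(h)$. But then $d_R(0,0)\to0$, a contradiction. ∎

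## Appendix C. Proof of Proposition 6

We first bound the probability that independent paths do not collide. We apply the bound to closed loops, and then use a trace inequality to reach arbitrarily long times.

**Lemma 7.** *For each $n$, let $\nu$ be a probability measure on a space with a symmetric measurable relation. Let $V(\omega)$ be the set of points related to $\omega$, and put $q=\int\nu(V(\omega))\,\nu(d\omega)$. Suppose that $\nu(V(\omega))\le\beta/n$ for all $\omega$, with $\beta$ fixed. Suppose also that three independent points are pairwise related with probability $o(n^{-2})$. Then $n$ independent points contain no related pair with probability at least $\exp(-n^2q/2-o(n))$.*

*Proof.* Let $A_0$ be the whole space. Draw $\omega_{k+1}$ from $\nu_k=\nu(\cdot|A_k)$, and put $A_{k+1}=A_k\setminus V(\omega_{k+1})$ and $M_k=\nu(A_k)$. The probability in question is $\mathbb E\prod_{k<n}M_k$.

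Put $d_k(\omega)=\nu_k(V(\omega))$ and $q_k=\int d_k\,d\nu_k$. Stop the process if $M_k<e^{-\beta-1}$. Until then $d_k=O(1/n)$. With $\omega=\omega_{k+1}$, we have

$$\log M_{k+1}=\log M_k-d_k(\omega)+O(n^{-2}),$$

$$q_{k+1}=\frac{q_k-2\int_{V(\omega)}d_k\,d\nu_k+t_k(\omega)}{(1-d_k(\omega))^2},$$

where $t_k(\omega)$ is the $\nu_k\otimes\nu_k$-measure of the related pairs inside $V(\omega)$. In particular, $q_{k+1}-q_k=O(n^{-2})$.

Given the past, $d_k(\omega)$ has mean $q_k$ and $t_k(\omega)$ has mean $o(n^{-2})$. The integral over $V(\omega)$ has mean $\int d_k^2\,d\nu_k\ge q_k^2$. So the conditional mean of $q_{k+1}-q_k$ is at most $2q_k^2-2q_k^2+o(n^{-2})=o(n^{-2})$.

The martingale parts of $nq_k$ and $\log M_k$ have variance $O(1/n)$. By Doob's inequality, with probability tending to 1,

$$nq_k\le nq+o(1),\qquad\log M_k\ge-kq-o(1)$$

for all $k\le n$ up to and including the stopping time. Since $nq\le\beta$, the process does not stop on this event. Multiplying the bounds on $M_k$ proves the lemma. ∎

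*Loops.* Write $\varphi=r\rho$. For an integer $\tau$ and $b\in\mathbb R^2$, let $\Lambda$ be the measure on planar paths obtained by integrating the free bridge from $(0,\theta_0)$ to $(b,\theta_0)$ against $p_\tau((0,\theta_0),(b,\theta_0))\,d\theta_0$. On $[0,t]$ with $t<\tau$, it has density $p_{\tau-t}(z(t),(b,\theta_0))$ with respect to $d\theta_0\,P_{(0,\theta_0)}$.

Let $\mathcal O$ be a convex weak neighborhood of $\rho$ on whose closure $B\le B(\rho)+\eta$ and $m\ge m(\rho)-\eta$. Call a path *good* if the occupation measure of its heading lies in $\mathcal O$. We claim that for every large $\tau$ there is $b$ with

$$\Lambda(\text{good})\ge e^{-\tau(I(\rho)+\eta)}. \tag{C1}$$

By continuity, there are arcs $A,A'$ and a square $U$ such that $p_1((y,\theta),(0,\theta_0))$ is bounded below by a positive constant for $y\in U$, $\theta\in A'$ and $\theta_0\in A$. Start from $\theta_0\in A$. By the Donsker–Varadhan lower bound [21], the occupation measure up to time $\tau-2$ lies in a smaller neighborhood of $\rho$ with probability at least $e^{-\tau(I(\rho)+\eta/2)}$. Then $\theta(\tau-1)\in A'$ with conditional probability bounded below. The possible values of $x(\tau-1)$ are covered by $O(\tau^2)$ translates $b+U$. Choosing the translate of largest weight proves (C1).

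Good loops exist, so $|b|/\tau\ge m(\rho)-\eta$. Rotate the whole construction so that $b/\tau=(w,0)$ with $0\le w\le1$.

Take $\ell=\tau^2$ and $\ell_0=\ell-4\tau-2$. Let $\nu$ be the law of a path with positions $y+\zeta(t)$. Here $\zeta$ is a good loop drawn from the normalized restriction of $\Lambda$, and $y$ is independent and uniform in the central square of side $\ell_0$. These paths stay in the moving square, at distance at least 1 from its boundary.

*Pairs.* The $a$-neighborhood of a curve of length $l$ has area at most $2al+\pi a^2$. So a path of law $\nu$ hits any given path with probability $O(a)=O(1/n)$.

Let $\rho_t$ be the law of the heading at time $t$. By (4), $B$ is concave on probability measures. Hence

$$q\le\ell_0^{-2}\Big(\gamma\int_0^\tau B(\rho_t)\,dt+\pi a^2\Big)\le\ell_0^{-2}\big(\gamma\tau(B(\rho)+\eta)+\pi a^2\big). \tag{C2}$$

*Triangles.* Take three independent paths $y_i+\zeta_i$. The indicator that the first two collide is at most

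$$a^{-1}\int_0^\tau1\{|y_1-y_2+\zeta_1(t)-\zeta_2(t)|<3a\}\,dt,$$

and similarly for the last two. Let $\Gamma$ be the range of $\zeta_3-\zeta_1$. Integrating over $y_1$ and $y_3$ bounds the probability of a triangle by

$$O(a^2)\iint\mathbb P\Big(\operatorname{dist}\big(\zeta_2(t)-\zeta_2(t')-\zeta_1(t)+\zeta_3(t'),\Gamma\big)<7a\Big)\,dt\,dt'.$$

For $t\ne t'$ in $(0,\tau)$, the increment $\zeta_2(t)-\zeta_2(t')$ has a density and is independent of $\zeta_1$ and $\zeta_3$. The compact set $\Gamma$ has zero area. By dominated convergence the bound is $o(a^2)$, and Lemma 7 applies.

*Long times.* Work in the moving frame. Let $S$ be the time-one transition operator of $n$ free agents, killed when two collide or when one comes within distance less than 1 of a wall. Its kernel is bounded by a product of free kernels, so $\|S\|_{\rm HS}^2\le(C_0\ell^2)^n$.

Let $\lambda$ be the spectral radius of $S$. The squared moduli of its eigenvalues sum to at most $\|S\|_{\rm HS}^2$, and $\operatorname{Tr}S^\tau$ is the sum of their $\tau$-th powers [22]. Therefore

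$$\operatorname{Tr}S^\tau\le\lambda^{\tau-2}(C_0\ell^2)^n.$$

The trace is also the cyclic integral of the kernel, which is the $(dy\otimes\Lambda)^{\otimes n}$-measure of the surviving families of loops. By (C1) and Lemma 7,

$$\operatorname{Tr}S^\tau\ge\big(\ell_0^2e^{-\tau(I(\rho)+\eta)}\big)^n\exp(-n^2q/2-o(n)).$$

Combining these bounds with (C2) gives

$$-\frac{\log\lambda}{n}\le I(\rho)+\frac r2B(\rho)+O(\eta)+O(1/\tau)+o(1).$$

An eigenfunction whose eigenvalue has modulus $\lambda$ is bounded, because the kernel is bounded. As $S$ preserves positivity, $\|S^k1\|_\infty\ge\lambda^k$ for every integer $k$. The function $S^k1$ is the survival probability up to time $k$. Choosing $\tau$ large and renaming $\eta$ proves (12).

On a fixed torus, omit the walls, take $y$ uniform on the torus and set $\ell_0=\ell$. The projected planar loops form part of the trace, and the same estimates apply. ∎

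## Appendix D. General properties and large $h$

Write $\varphi=r\rho$, with $\rho$ a probability density. Since $\int|\rho'|\le2\sqrt{I(\rho)}$, we have $\max\rho\le1/2\pi+\sqrt{I(\rho)}$. Also $K(\theta)\ge|\theta|/2$ on $[-\pi,\pi]$. Thus $B(\rho)$ is at least a constant times $1/(1+\sqrt{I(\rho)})$, and for some $c_1>0$

$$I(\varphi)+\tfrac12B(\varphi)\ge\tfrac12I(\varphi)+c_1(r^{5/3}-1). \tag{D1}$$

On sublevel sets of $G_\mu$, the function $\sqrt\varphi$ is therefore bounded in $H^1$, locally uniformly in $\mu$. These sets are compact in $L^1$, and minimizers exist. Together with $|\varphi|\le G_\mu(\varphi)+\Pi(\mu+1)$, compactness gives, for every $\epsilon>0$,

$$\operatorname{dist}_{L^1}(\varphi,\operatorname{argmin}G_\mu)\le\epsilon+C_\epsilon\big(G_\mu(\varphi)+\Pi(\mu)\big). \tag{D2}$$

For a minimizer, $\psi=\sqrt\varphi$ solves $-\psi''+(K*\varphi-\mu)\psi=0$. So the minimizers are bounded in $C^2$.

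The function $\Pi$ is finite and convex, and it vanishes for $\mu\le0$. Constant trial functions give $\Pi(\mu)\ge\mu^2/2$ for $\mu>0$, with equality for small $\mu$ by Appendix E. In particular, minimizers are nonzero for $\mu>0$.

The mass of a minimizer is a subgradient of $\Pi$. Taking limits of minimizers from either side shows that both endpoints of $\partial\Pi(\mu)$ are such masses. Stationarity in $r$ gives $\mu|\varphi|=I(\varphi)+B(\varphi)$, so no function is a minimizer for two positive values of $\mu$. Hence $\Pi$ is strictly convex on $(0,\infty)$. This proves that $\mu(h)$ is unique, and it gives the decomposition of $h$ used in Section 3.4.

By (5), $he(h)$ is the convex envelope of $r\mapsto\min_{|\varphi|=r}(I+B/2)$. A bump of width $r^{-1/3}$ shows that this minimum is $O(r^{5/3})$ for large $r$. With (D1), this proves the bounds on $e(h)$ in Theorem 2(4).

Finally, $K(\theta)\ge\frac\pi4(1-\cos\theta)$ gives $B(\rho)\ge\frac\pi4(1-m^2)$. A minimizer of mass $r$ therefore has $1-m^2=O(r^{-1/3})$. Its mass satisfies $r\ge\Pi(\mu)/\mu\ge\mu/2$, which tends to infinity with $h$.

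## Appendix E. The threshold

Let $\rho_k=\int e^{ik\theta}\rho\,d\theta$, $m=|\rho_1|$ and $I=I(\rho)$. By (4),

$$B(\rho)=1-\tfrac23\sigma,\qquad\sigma=3\sum_{k\ge1}\frac{|\rho_k|^2}{4k^2-1}.$$

Minimizing over the mass gives

$$\min_{r\ge0}G_\mu(r\rho)=-\frac{(\mu-I)_+^2}{2B(\rho)}. \tag{E1}$$

To show that the constant is the only minimizer for $0<\mu\le3/2$, we need $(1-2I/3)_+^2<B(\rho)$ whenever $I>0$. This reduces to

$$\sigma<2I-\tfrac23I^2\qquad\text{for }0<I<\tfrac32. \tag{E2}$$

*The first harmonic.* Let $c_j=c_{-j}$ be the moduli of the normalized Fourier coefficients of $\sqrt\rho$. Then $\sum_jc_j^2=1$, $I=\sum_jj^2c_j^2$ and $m\le2\sum_{j\ge0}c_jc_{j+1}$. Put $u=1-c_0^2$. Two applications of Cauchy–Schwarz give $m^2\le2u$ and

$$m^2\le4\sum_{j\ge0}\frac{c_j^2}{(j+1)^2}\sum_{j\ge1}j^2c_j^2\le2I\Big(1-\frac{7u}8\Big).$$

Eliminating $u$, we get

$$m^2\le\frac{2I}{1+7I/8}. \tag{E3}$$

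*The range $I\le3/5$.* The dual Lebedev–Milin inequality [17, Proposition 2.2] and the logarithmic Sobolev inequality on the circle [23] state that

$$\sum_{k\ge1}\frac{|\rho_k|^2}k\le\int\rho\log(2\pi\rho)\,d\theta\le2I.$$

For $k\ge2$ we have $3/(4k^2-1)\le2/(5k)$. Using (E3),

$$\sigma\le\tfrac35m^2+\tfrac45I\le2I-\frac{21}{20}\,\frac{I^2}{1+7I/8}.$$

For $I\le3/5$, the coefficient of $I^2$ has modulus at least $42/61>2/3$. This proves (E2) in that range.

*The range $3/5\le I\le3/2$.* From $k|\rho_k|\le\int|\rho'|\le2\sqrt I$ we obtain

$$\sigma\le m^2+12I\sum_{k\ge2}\frac1{k^2(4k^2-1)}=m^2+(20-2\pi^2)I\le m^2+0.261\,I.$$

On $[3/5,1]$, by (E3), it suffices that

$$\frac{2}{1+7I/8}+0.261<2-\frac{2I}3.$$

The left side is convex. At the two endpoints it is below $1.573$ and $1.328$, while the right side equals $1.6$ and $4/3$.

On $[1,3/2]$ use $m\le1$. The inequality $1+0.261I<2I-\frac23I^2$ holds at both endpoints, and its right side is concave. This completes the proof of (E2).

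Thus $\Pi(\mu)=\mu^2/2$ on $[0,3/2]$. The minimizer at $\mu=3/2$ is unique, so $\Pi$ is differentiable there. Consequently $\mu(h)=h$ for $h\le3/2$, and $\mu(h)>3/2$ for $h>3/2$. This proves Theorem 2(1).

*Above the threshold.* For $\rho=(1+2m\cos\theta)/2\pi$ with small $m$,

$$I(r\rho)+\tfrac12B(r\rho)=\frac{r^2}2+r\Big(\frac12-\frac r3\Big)m^2+O(m^4).$$

Taking $r=h>3/2$ gives $e(h)<h/2$. Taking $r=\mu>3/2$ shows that no constant minimizes $G_\mu$.

It remains to show that a nonconstant minimizer $\varphi$ is polarized. Let $\theta\mapsto\theta^*$ be a reflection of the circle, let $A$ be one of its open half-circles, and put $\chi(\theta)=\varphi(\theta)-\varphi(\theta^*)$. Rearrange $\varphi$ by placing the larger value of each reflected pair in $A$. This preserves $I$ and the mass, and it lowers $B$ by

$$\frac12\iint_{A\times A}\big[K(\theta-\theta'^*)-K(\theta-\theta')\big]\big[|\chi(\theta)\chi(\theta')|-\chi(\theta)\chi(\theta')\big]\,d\theta\,d\theta'.$$

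The first bracket is strictly positive. By minimality, $\chi$ does not change sign on $A$.

If $m(\varphi)=0$, then $\chi$ is orthogonal on $A$ to the first harmonic that is positive there, so $\chi=0$. This holds for every reflection, and so $\varphi$ is constant. Compactness of $\mathcal M(h)$ now gives $m_-(h)>0$, which proves Theorem 2(2).

## Appendix F. Optimal solution near the critical point

As $\mu\downarrow3/2$, all minimizers converge in $C^1$ to the constant $3/4\pi$. After a rotation, write

$$\varphi=\frac r{2\pi}(1+2m\cos\theta+v),$$

where $v$ contains only harmonics of order at least 2.

The functional is analytic in $(r,m,v)\in\mathbb R^2\times H^1$ near $(3/2,0,0)$. Its Hessian in $(r,v)$ is coercive there, because $k^2/2>3/(2(4k^2-1))$ for $k\ge2$. The implicit function theorem eliminates $r$ and $v$, with $v=O(m^2)$. Rotation by $\pi$ shows that the reduced functional is analytic in $(m^2,\mu)$.

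Only the component $2s\cos2\theta$ of $v$ contributes at order $m^4$. Expanding $I=\int\rho'^2/4\rho$ gives

$$I(\rho)=\tfrac12m^2+2s^2-\tfrac32m^2s+\tfrac12m^4+O(m^6),\qquad B(\rho)=1-\tfrac23m^2-\tfrac2{15}s^2+O(m^6).$$

At $\mu=3/2$, the fourth-order part of (E1) is

$$\tfrac{57}{20}s^2-\tfrac94m^2s+\tfrac58m^4,$$

whose minimum over $s$ is $\frac{55}{304}m^4$. With $t=\mu-3/2$, the reduced functional is therefore

$$-\frac{\mu^2}2-\frac{\mu t}3\,m^2+\Big(\frac{55}{304}+O(t)\Big)m^4+O(m^6).$$

It is strictly convex in $m^2$ near zero. For small $t>0$, its unique minimum is at $m^2=\frac{76}{55}t+O(t^2)$. The corresponding mass is

$$r=\frac{\mu-I(\rho)}{B(\rho)}=\mu+\frac{m^2}2+O(t^2)=\frac32+\frac{93}{55}\,t+O(t^2).$$

The minimizer is unique up to rotation, so $h=\Pi'(\mu)=r$. Eliminating $t$ proves Theorem 2(3). ∎
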